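# Private Learning with a Target Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private stochastic convex optimization when the risk grows at least like the $\kappa$-th power of the distance to its minimizer, for $1<\kappa<2$. Asi, Levy and Duchi (2021) gave algorithms for this problem, proved a matching lower bound in one dimension, and left high dimensions open. We show that their rate is optimal in every dimension under pure privacy, and that under approximate privacy it is suboptimal for every such $\kappa$. The cost of approximate privacy is at most linear in the dimension $d$, and polynomially fewer than $\sqrt d$ examples suffice for constant accuracy. Our algorithm shrinks its domain without noise down to a radius fixed in advance, and then clips at that radius. For linear predictors we determine the minimax rate up to logarithmic factors.

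## 1 Introduction

In private stochastic convex optimization, a learner receives $n$ independent examples and must output a point of a convex set $\mathcal H\subset\mathbb R^d$ with nearly minimal risk $L$, subject to $(\varepsilon,\delta)$-differential privacy. For Lipschitz losses the optimal excess risk is, up to logarithms, $n^{-1/2}+u$, where $u=\sqrt d/(n\varepsilon)$ [3].

Faster rates require prior knowledge. A standard form of it is the growth condition $L(w)-L(w_*)\ge\|w-w_*\|^\kappa$, also called the Tsybakov noise condition. Write $q=1/(\kappa-1)$. Asi, Levy and Duchi [1] and Su, Hu and Wang [2] obtained excess risk
$$
\tilde O\Big(\big(n^{-1/2}+\tfrac{d}{n\varepsilon}\big)^{q+1}\Big)\ \text{ for }\delta=0,\qquad
\tilde O\Big(\big(n^{-1/2}+u\big)^{q+1}\Big)\ \text{ for }\delta>0. \tag{1}
$$
Both papers prove optimality for $\kappa\ge2$. For $1<\kappa<2$, where the rates are fastest, Section 5.1 of [1] gives a one-dimensional lower bound and leaves the high-dimensional case open. The recent comparison in [4] still lists lower bounds only for $\kappa\ge2$.

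We decide whether (1) is optimal in this range. It is under pure privacy, and it is not under approximate privacy. For constant $\varepsilon$ and $n\le d\le n^2$, the rates for $\delta>0$ compare as follows, up to logarithms.

| | Excess risk | Case $\kappa=3/2$ |
|---|---|---|
| Previous upper bound [1, 2] | $(\sqrt d/n)^{q+1}$ | $d^{3/2}/n^3$ |
| New upper bound, all convex losses | $n^{-(q-1)/(2\kappa)}\,d/n^2$ | $d/n^{7/3}$ |
| Minimax rate, linear predictors | $n^{-(q-1)/2}\,d/n^2$ | $d/n^{5/2}$ |

The second row improves on the first when $d\gg n^{2-1/\kappa}$, and the third does so when $d\gg n$.

Our starting point is the method of Mahdavi and Jin [5] for learning with a target risk. They run stages of a fixed size, shrink the domain geometrically to a floor set by the target, and clip each contribution at the scale of the domain. They clip to control variance. We use the same scheme to control sensitivity. Growth tells us beforehand how close a noiseless learner will come to $w_*$. For $\kappa<2$ this *target radius* is so small that we can afford to multiply it by a power of $d$.

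There is no conflict with the known lower bounds, whose high-dimensional instances do not grow faster than quadratically at the minimizer.

### 1.1 More Related Work

**Growth and localization.** Restarting under growth conditions appears in [6, 7], and its regularized form in [8]. The private versions [1, 2, 9] add noise at every stage. Related private rates under interpolation and under the Kurdyka–Łojasiewicz condition are given in [10, 11].

**Private aggregation.** We use sample-and-aggregate [12], propose-test-release [13], and a variant of the weighted averages of [14, 15]. Unlike in sample-and-aggregate, our runs share their examples in the late stages. Vector-valued Lipschitz extensions for privacy were studied in [16]. For linear predictors we adapt Ball's duality argument [17], the forward–backward martingale decomposition as used in [18], and sequential chaining [19].

**Lower bounds.** We rely on packing [20, 21], the score attack [22], and soft covering [23]. The new step is to enforce sharp growth by a discretization that the learner cannot detect.

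**Outline.** Section 2 fixes the setting. Section 3 shows when (1) is optimal. Section 4 presents the algorithm and the main results, which are proved in Section 5. Section 6 concludes, and the appendices prove the lemmas.

## 2 Preliminaries

The set $\mathcal H$ is compact and convex, and norms are Euclidean. Each loss $\ell(\cdot,z)$ is convex and 1-Lipschitz. We write $L(w)=\mathbb E\,\ell(w,z)$, and $L_S$ for the average loss on a sample $S$.

**Definition (Growth).** The distribution has $\kappa$-growth if some $w_*\in\mathcal H$ satisfies $L(w)-L(w_*)\ge\|w-w_*\|^\kappa$ for all $w\in\mathcal H$.

This is the assumption of [1], with the Lipschitz and growth constants rescaled to one. It implies $\|w-w_*\|\le1$ and $L(w)-L(w_*)\le1$ on $\mathcal H$. We fix $\kappa\in(1,2)$, so that $q>1$ and $q(2-\kappa)=q-1$.

**Definition (Privacy).** Two samples are *neighbors* if they differ in one example. An algorithm $A$ is $(\varepsilon,\delta)$-private if $\Pr[A(S)\in E]\le e^\varepsilon\Pr[A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.

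We speak of *linear predictors* when $z=(x,y)$, $\|x\|\le1$ and $\ell(w,z)=\phi(\langle w,x\rangle,y)$, with $\phi(\cdot,y)$ convex and 1-Lipschitz on $\mathbb R$. This includes the hinge and absolute losses and the *linear loss* $-\langle w,x\rangle$.

The minimax risk is the worst case, over $(\mathcal H,\ell)$, of the best expected excess risk that a private learner can guarantee for all distributions with $\kappa$-growth.

Throughout, $1/n\le\varepsilon\le1$. For approximate privacy we take $0<\delta\le n^{-(q+1)}/700$; upper bounds then hold for larger $\delta$ as well. Put
$$
\Lambda=\log\frac{nd}\delta,\qquad s=\max\Big\{\frac1{\sqrt n},\frac1{n\varepsilon}\Big\},\qquad \sigma=\max\Big\{n^{-1/(2\kappa)},\frac1{\sqrt{n\varepsilon}}\Big\}.
$$
Positive constants $c,C$ depend only on $\kappa$, and tildes hide powers of $\Lambda$. If $u<n^{-1/2}$, then (1) already equals the non-private rate. We therefore prove upper bounds only for $u\ge n^{-1/2}$, in which case $u\ge s$ and $u\ge\sigma^2$.

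## 3 The Curse of Noise at Every Stage

Algorithms that add Gaussian noise calibrated to worst-case sensitivity satisfy zero-concentrated privacy (zCDP) [21]. Neither they nor purely private algorithms can improve on (1).

**Theorem 1 (Pure and Concentrated Privacy).** For every $d$, even with the linear loss, the minimax risk is at least $c\min\{1,d/(n\varepsilon)\}^{q+1}$ under $(\varepsilon,0)$-privacy, and at least $c\min\{1,u\}^{q+1}$ under $(\varepsilon^2/2)$-zCDP.

*Proof.* By the Gilbert–Varshamov bound there is a set $V$ of at least $\max\{2,e^{d/8}\}$ unit vectors with pairwise distances at least 1. For $p\in(0,1]$ let $R=(p/2)^q/2$ and $\mathcal H=R\operatorname{conv}V$. Under $P_v$, the example is $x=v$ with probability $p$ and $x=0$ otherwise.

Then $w_*=Rv$, and the excess risk of $Rv'$ is $pR\|v-v'\|^2/2$. By convexity, $L(w)-L(w_*)\ge\frac p2\|w-w_*\|\ge\|w-w_*\|^\kappa$ on $\mathcal H$.

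Let $Q$ be the output law on the all-zero sample. For some $v$, the open ball of radius $R/2$ around $Rv$ has $Q$-mass at most $1/|V|$. If it has mass at least $3/4$ under the output law for $P_v^n$, then the KL divergence of that law from $Q$ is at least $c\log|V|\ge c'd$.

By group privacy [21], a sample with $N$ nonzero examples gives divergence at most $\varepsilon N$ in the pure case and $\varepsilon^2N^2/2$ in the concentrated case. Averaging gives at most $np\varepsilon$ and $\varepsilon^2(np+n^2p^2)/2$. Take $p=\min\{1,c''d/(n\varepsilon)\}$ and $p=\min\{1,c''u\}$, respectively, with $c''$ small. The divergence is then below $c'd$, so the excess risk is at least $pR/16$. ∎

Informally, a stage on a domain of radius $\Delta$ that adds noise incurs error $u\Delta$. This exceeds the growth $\Delta^\kappa$ once $\Delta<u^q$, and the shrinking stops there. Noiseless stages continue down to $n^{-q/2}$. Approximate privacy lets us run them without noise and test afterwards whether they succeeded.

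## 4 Algorithm and Main Result

### 4.1 Description of Algorithm

The algorithm keeps $K$ runs $y_1,\dots,y_K$. A stage with radius $\Delta$ and batch $B$ replaces a run $y$ by
$$
\operatorname{step}_{\Delta,B}(y)=\arg\min_{w\in\mathcal H}\ L_B(w)+\frac\mu2\|w-y\|^2,\qquad \mu=\frac{\Delta^{\kappa-2}}4. \tag{2}
$$
The penalty acts as a shrinking domain. Since constant factors in $n$ do not affect the rates, we let the algorithm draw $3n$ examples. Set
$$
k_0=\frac{5\log(1/\delta)}\varepsilon,\quad K=\lceil n^{1/(q+1)}+18k_0\rceil,\quad m=\lceil q\log_2n\rceil+1,\quad b_1=\Big\lfloor\frac n{Km}\Big\rfloor,\quad b_2=\Big\lfloor\frac nm\Big\rfloor .
$$
If $b_1=0$, then $n\varepsilon=\tilde O(1)$ and any fixed output satisfies Theorem 2 below. Otherwise let $\rho_i=(64\sqrt{\Lambda/b_i})^q$ for $i=1,2$, and define the target radius
$$
\rho=\max\{\rho_2,\ 8K\rho_1^{2-\kappa}/b_2\}.
$$
We clip the runs at this radius by means of weights. With $\chi(t)=\min\{1,(2-t/(2\rho))_+\}$, put
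$$
p_i=\Big(\frac4K\sum_j\chi(\|y_i-y_j\|)-3\Big)_+,\quad W=\sum_ip_i,\quad f=\frac1W\sum_ip_iy_i,\quad g=\frac{W-K/2}9. \tag{3}
$$
Fix $w_0\in\mathcal H$, and set $f=w_0$ if $W=0$.

> **Algorithm 1: Private Learning with a Target Radius**
>
> 1. Set $y_1=\dots=y_K=w_0$ and $\Delta=1$.
> 2. While $\Delta>\rho_2$:
>    - If $\Delta>\rho_1$, give each run its own fresh batch of size $b_1$. Otherwise give all runs the same fresh batch of size $b_2$.
>    - Update every run by (2), and halve $\Delta$.
> 3. Compute $f$ and $g$ by (3). Set $\tau=182\rho/K$.
> 4. If $g+\mathrm{Lap}(2/\varepsilon)\le1+2\log(1/\delta)/\varepsilon$, set $y=w_0$. Otherwise let $y$ be the projection onto $\mathcal H$ of $f+\mathcal N\big(0,16\tau^2\varepsilon^{-2}\log(1/\delta)I\big)$.
> 5. If $u\ge1$, return $y$. Otherwise run the private learner of [3] on $n$ fresh examples over $\mathcal H\cap B(y,R)$, where $R=\rho+C\Lambda\tau\sqrt d/\varepsilon$, and return its output.

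The two kinds of stages limit sensitivity in different ways. An example in an early stage can move a run far, but it affects only one run. An example in a late stage affects every run, but the strong penalty lets it move each one only slightly.

### 4.2 Main Result on Sample Complexity

**Theorem 2 (All Convex Losses).** Algorithm 1 is $(\varepsilon,\delta)$-private. If the distribution has $\kappa$-growth and $u\ge n^{-1/2}$, its expected excess risk is
$$
\tilde O\big(\sigma^{q-1}\min\{u,u^2\}\big).
$$

For $u\le1$, the bound (1) is $u^{q-1}u^2$. Theorem 2 gains a factor $(u/\sigma)^{q-1}$, so (1) is polynomially suboptimal for every $\kappa\in(1,2)$.

**Theorem 3 (Minimax Rate for Linear Predictors).** For all $n$ and $d$, the $(\varepsilon,\delta)$-private minimax risk for linear predictors with $\kappa$-growth is
$$
\tilde\Theta\Big(\min\Big\{1,\ s^{q-1}\Big(\frac1n+\min\{u,u^2\}\Big)\Big\}\Big).
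$$
The lower bound holds for the linear loss, and it has no logarithmic factor when $u\le1$.

Solving for $n$ in Theorems 1–3 gives the following.

**Corollary 4 (Sample Complexity).** Fix $\varepsilon$ and a small constant accuracy. Pure privacy needs $\Omega(d)$ examples, and zCDP needs $\Omega(\sqrt d)$. Under approximate privacy, $\tilde O(d^{\kappa/(2\kappa+q-1)})$ examples suffice for all convex losses, and $\tilde O(d^{(\kappa-1)/\kappa})$ suffice for linear predictors.

Both exponents are below $1/2$ and tend to zero as $\kappa\to1$. At $\kappa=3/2$ they are $3/8$ and $1/3$.

**Remark.** For arbitrary convex losses we do not determine the exact rate under approximate privacy. Our bounds can differ by $\tilde O((\sigma/s)^{q-1})$, a factor that contains no power of $d$. The optimal learner in Theorem 3 is not computationally efficient, whereas Steps 1–4 of Algorithm 1 solve at most $Km$ strongly convex problems. Both learners use the growth parameters as prior knowledge.

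## 5 Analysis

Call a pair $(f,g)$ of functions of the sample a *$(\rho,\tau)$-locator* if:

- (a) $|g(S)-g(S')|\le1$ for all neighbors;
- (b) $\|f(S)-f(S')\|\le\tau$ for all neighbors with $g(S),g(S')>0$;
- (c) under $\kappa$-growth, with probability at least $1-\delta$, we have $g(S)\ge k_0$ and $\|f(S)-w_*\|\le\rho$.

Both upper bounds follow from the next theorem.

**Theorem 5.** (i) The pair (3) is a $(\rho,\tau)$-locator with $\rho=\tilde O(\sigma^{q+1})$ and $\tau=182\rho/K=\tilde O(\sigma^{q-1}/n)$.

(ii) For linear predictors there is an $\big(\tilde O(s^q),\tilde O(s^{q-1}/n)\big)$-locator.

*Proof of Theorem 2 and of the upper bound in Theorem 3.* Apply Steps 4 and 5 to the locator, with its own parameters $\rho$ and $\tau$.

Consider two neighbors. If $g>0$ on both, Step 4 is a post-processing of an $(\varepsilon/2,0)$-private Laplace mechanism and an $(\varepsilon/2,\delta)$-private Gaussian mechanism. Otherwise $g\le1$ on both, and each gives $y=w_0$ with probability at least $1-\delta/2$. Step 5 is private and uses separate examples. Hence the whole procedure is $(\varepsilon,\delta)$-private.

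By (c) and the Laplace and Gaussian tail bounds, $\|y-w_*\|\le R$ with probability at least $1-3\delta$. For convex 1-Lipschitz losses on a set of radius $R$, with $\varepsilon\le1$ and $\delta\le n^{-2}$, the learner of [3] has expected excess risk $O\big(R(n^{-1/2}+u\sqrt{\log(1/\delta)})\big)$. Our excess risk is therefore $\tilde O(R\min\{1,u\})+3\delta$.

Since $u\ge\sigma^2$ and $u\ge s$, we have $R=\tilde O(\sigma^{q-1}u)$ in case (i) and $R=\tilde O(s^{q-1}u)$ in case (ii). The term $3\delta$ is of lower order. ∎

### 5.1 Proof of Theorem 5(i)

We use two lemmas, proved in Appendix A.

**Lemma 1.** Let $|B|=b$. The map (2) is nonexpansive in $y$, and replacing one example of $B$ moves its value by at most $8\Delta^{2-\kappa}/b$. If $y$ is fixed, $\|y-w_*\|\le\Delta$ and $\Delta\ge(64\sqrt{\Lambda/b})^q$, then $\|\operatorname{step}_{\Delta,B}(y)-w_*\|\le\Delta/2$ with probability at least $1-\delta/n$.

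**Lemma 2.** Suppose $\|y_i-y_i'\|\le\rho/K$ for all $i$ except possibly one. Then $|W-W'|\le9$. If also $W,W'>K/2$, then $\|f-f'\|\le182\rho/K$.

Each example is used in one stage. If that stage has $\Delta>\rho_1$, replacing the example changes one run. Otherwise, by Lemma 1, it moves the final point of each run by at most $8\rho_1^{2-\kappa}/b_2\le\rho/K$. Lemma 2 gives (a) and (b).

There are at most $m$ stages, hence at most $Km\le n$ updates, and each batch is independent of the points it updates. By Lemma 1 and induction, with probability at least $1-\delta$ every run ends within $\rho_2\le\rho$ of $w_*$. Then every $p_i$ equals 1, so $g=K/18\ge k_0$ and $\|f-w_*\|\le\rho$. This is (c).

Finally, $K/n=\tilde\Theta(\sigma^2)$ and
$$
\frac\rho K=\tilde O\Big(\frac{n^{-q/2}}K+\frac{(K/n)^{(q-1)/2}}n\Big).
$$
The second term dominates because $K^{q+1}\ge n$. This gives the stated values of $\tau$ and $\rho$. ∎

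### 5.2 Proof of Theorem 5(ii)

For linear predictors we replace the average of runs by the best selection of a point within the target radius. The next two lemmas are proved in Appendix B.

**Lemma 3.** Let $\hat w$ map the vertices of a finite graph to $\mathbb R^d$, and let $T\ge1$ be an integer. Suppose that every stationary reversible Markov chain $(S_t)$ that moves along edges or stays in place satisfies $\mathbb E\|\hat w(S_{2T})-\hat w(S_0)\|^2\le D^2$. Then some map $f$ satisfies $\|f-\hat w\|\le\sqrt3D$ at every vertex and changes by at most $D\sqrt{3/T}$ along every edge.

Call $v\mapsto\varphi(\langle v,x\rangle)$ a *ridge function* if $\|x\|\le1$, $\varphi$ is 1-Lipschitz, and $\varphi(0)=0$.

**Lemma 4.** Let $Y_0,\dots,Y_t$ be a random process, and let $h_i$ be a sum of two ridge functions determined by $Y_0,\dots,Y_i$. With probability at least $1-\beta$,
$$
\sup_{\|v\|\le1}\Big|\sum_{i=1}^t\big(h_i(v)-\mathbb E[h_i(v)\mid Y_0,\dots,Y_{i-1}]\big)\Big|\le C\sqrt t\,\log^{3/2}(2t/\beta).
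$$

In this subsection let $\gamma=C\Lambda^{3/2}s$ with $C$ large, and let $\rho=(4\gamma)^q$, so that $\rho^\kappa=4\gamma\rho$. By the Arzelà–Ascoli theorem, finitely many examples approximate every loss on $\mathcal H$ within $\gamma\rho/2$, up to an additive constant. We first round each example to this finite set.

**The test.** Call $\hat w\in\mathcal H$ a *center* of a rounded sample $S$ if
$$
L_S(w)-L_S(\hat w)\ge\gamma\|w-\hat w\|\quad\text{for all }w\in\mathcal H\text{ with }\|w-\hat w\|\ge\rho .
$$
Call $S$ *good* if it has a center, and fix one center $\hat w(S)$. Let $g(S)$ be the minimum of $k_0$ and the Hamming distance from $S$ to the samples that are not good. Then (a) holds, and $g(S)>0$ exactly when $S$ is good.

If centers $\hat w,\hat w'$ of $S,S'$ are at least $\rho$ apart, adding their defining inequalities gives
$$
2\gamma\|\hat w-\hat w'\|\le(L_{S'}-L_S)(\hat w)-(L_{S'}-L_S)(\hat w'). \tag{4}
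$$
One replacement changes $L_S$ by a $(2/n)$-Lipschitz function, and $\gamma n>2$. Hence centers of samples that differ in at most two examples are less than $\rho$ apart.

Now draw $S$ at random, and apply Lemma 4 before rounding, with $h_i(v)=(\ell(w_*+\rho v,z_i)-\ell(w_*,z_i))/\rho$. With probability at least $1-\delta$, every $w\in\mathcal H$ at distance $\rho$ from $w_*$ satisfies
$$
L_S(w)-L_S(w_*)\ge\rho^\kappa-\gamma\rho-\gamma\rho=2\gamma\rho,
$$
where the two subtracted terms account for sampling and rounding. By convexity, $L_S(w)-L_S(w_*)\ge2\gamma\|w-w_*\|$ at all larger distances. So $w_*$ is a center of every sample within $\gamma n/2\ge k_0$ replacements of $S$. On this event,
$$
g(S)=k_0\quad\text{and}\quad\|\hat w(S)-w_*\|<\rho. \tag{5}
$$

**The selection.** Let $T=\lfloor n^2s^2\rfloor$, and consider a chain as in Lemma 3 on the neighbor graph of good samples. Write $L_i=L_{S_i}$ and $\hat w_i=\hat w(S_i)$. By reversibility,
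$$
\bar L_i:=\mathbb E[L_{i+1}\mid S_i]=\mathbb E[L_{i-1}\mid S_i].
$$
Therefore $L_{2t}-L_0=M_t-N_t$, where
$$
M_t=\sum_{i<2t,\ i\text{ odd}}(L_{i+1}-\bar L_i),\qquad N_t=\sum_{i<2t,\ i\text{ odd}}(L_{i-1}-\bar L_i).
$$
Each term of $M_t$ is $L_{i+1}-L_i$ minus its conditional mean given $S_0,\dots,S_i$. Moreover,
$$
v\mapsto\frac n{2\rho}\Big[(L_{i+1}-L_i)(\hat w_0+2\rho v)-(L_{i+1}-L_i)(\hat w_0)\Big]
$$
is a sum of two ridge functions. Apply Lemma 4 with $Y_j=(S_{2j},S_{2j+1})$. For each $t\le T$, with probability at least $1-T^{-3}/2$,
$$
\sup_{\|w-\hat w_0\|\le2\rho}|M_t(w)-M_t(\hat w_0)|\le C'\rho\,\Lambda^{3/2}\sqrt T/n<\gamma\rho .
$$
Reversing time gives the same bound for $N_t$ around $\hat w_{2t}$. All these bounds hold together with probability at least $1-T^{-2}$.

On that event, $\|\hat w_{2t}-\hat w_0\|<\rho$ for all $t\le T$. Indeed, at the first violation the distance would lie in $[\rho,2\rho)$, and (4) would give $2\gamma\rho<\gamma\rho+\gamma\rho$. Off the event, the distance is at most $T\rho$. Thus $\mathbb E\|\hat w_{2T}-\hat w_0\|^2\le2\rho^2$.

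Lemma 3 gives a map $f$ on good samples, and we set $f=w_0$ elsewhere. By (5), the pair $(f,g)$ is a $(4\rho,\rho\sqrt{6/T})$-locator. Since $\rho=\tilde O(s^q)$, this proves the claim. ∎

### 5.3 Proof of the Lower Bound in Theorem 3

We use the linear loss. Let $\eta=c_0s$ with $c_0$ a small constant. Replacing one example changes the output law by at most $e^\varepsilon-1+\delta\le3\varepsilon$ in total variation. Consequently:

$(\ast)$ If $s=1/(n\varepsilon)$, two distributions within total variation $\eta$ give output laws within $3n\varepsilon\eta=3c_0$.

**Two points.** Let $\mathcal H$ be the segment between $\pm\frac12\eta^qe_1$, and let $x\in\{\pm e_1\}$ have mean $\eta e_1$ or $-\eta e_1$. Both distributions have $\kappa$-growth, and the two excess risks of any point sum to $\eta^{q+1}$. The output laws are within $1/2$ in total variation, by Pinsker's inequality if $s=n^{-1/2}$ and by $(\ast)$ otherwise. So the minimax risk is at least $cs^{q+1}$. This covers the term $s^{q-1}/n$.

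**A location problem.** For the remaining term, set
$$
J=\big\lceil C\log(2+\min\{u,s^{1-q}\})\big\rceil,\qquad k=\Big\lfloor\frac d{4J}\Big\rfloor,\qquad a=\min\Big\{\frac{\sqrt k}{n\varepsilon},\ s^{1-q}\Big\}.
$$
Let $C_0$ be a large constant. If $a<C_0s$, then $s\ge c$ or $u^2\le CJs^2$, and the two-point bound proves the claim up to a factor $O(J)$. Assume therefore that $a\ge C_0s$.

Let $\xi\in\mathbb R^k$ have independent coordinates distributed as $U/\sqrt k$, where $U$ has density $\cos^2(\pi t/2)$ on $[-1,1]$. Draw $\theta$ from the law of $a\xi$, and let $z_i=\theta+\xi_i$ for independent copies $\xi_1,\dots,\xi_n$. Appendix C proves the following lemmas.

**Lemma 5.** Every $(\varepsilon,\delta)$-private estimator $A(z_1,\dots,z_n)$ with $\|A\|\le a$ satisfies $\mathbb E\|A-\theta\|^2\ge(a/19)^2$.

**Lemma 6.** Fix $\zeta\in(0,1/2)$. If $s=n^{-1/2}$ and $c_0\le\zeta^3/80$, there is a finite $\eta$-separated set $V\subset B(0,a)$ such that drawing $\theta$ uniformly from $V$ changes the law of $(z_1,\dots,z_n)$ by at most $2\zeta$ in total variation.

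If $s=n^{-1/2}$, take $V$ from Lemma 6 with $\zeta$ small. Otherwise let $V$ be a maximal $\eta$-separated subset of $B(0,a)$.

**From location to learning.** Kashin's theorem [24] gives vectors $\omega_1,\dots,\omega_{2k}\in\mathbb R^k$ such that, for every $h$,
$$
\frac1{2k}\sum_l\langle\omega_l,h\rangle^2=\|h\|^2,\qquad\frac1{2k}\sum_l|\langle\omega_l,h\rangle|\ge c\|h\|.
$$
In particular $\|\omega_l\|^2\le2k$. By the Paley–Zygmund and Chebyshev inequalities, a constant fraction of the indices satisfy $c'\|h\|\le|\langle\omega_l,h\rangle|\le C'\|h\|$.

Define maps into $\mathbb C^{2kJ}\subset\mathbb R^d$, with coordinates indexed by $0\le j<J$ and $1\le l\le2k$:
$$
\psi(z)_{jl}=\frac{e^{\mathrm i\langle\omega_l,z\rangle/2^j}}{2\sqrt{2kJ}},\qquad
\Psi(v)_{jl}=\frac{2^je^{\mathrm i\langle\omega_l,v\rangle/2^j}}{\sqrt{2kJ}} .
$$
Then $\|\psi\|=1/2$, the map $\psi$ is $\frac12$-Lipschitz, and $\Psi$ is 1-Lipschitz. The mean $\bar\psi(\theta)=\mathbb E_\xi\psi(\theta+\xi)$ has coordinates $b_{jl}\psi(\theta)_{jl}$, where $b_{jl}=\mathbb E\cos(\langle\omega_l,\xi\rangle/2^j)$. Since $\mathbb EU^2\le1/3$, we have $b_{jl}\ge1/2$. For $v,v'\in V$ and $h=v'-v$,
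$$
\langle\bar\psi(v),\Psi(v)-\Psi(v')\rangle=\frac1{4kJ}\sum_{j,l}2^jb_{jl}\Big(1-\cos\frac{\langle\omega_l,h\rangle}{2^j}\Big)\ge\frac{c_1}J\min\{\|h\|,\|h\|^2\}. \tag{6}
$$
For the inequality, keep only the least $j\ge0$ with $2^j\ge C'\|h\|$, which is below $J$ because $\|h\|\le2a$. Then use $1-\cos t\ge t^2/3$ for $|t|\le1$.

Let $r=\frac12(c_1/J)^q\eta^{q-1}$ and $\mathcal H=r\operatorname{conv}\Psi(V)$. We have
$$
(r\|h\|)^\kappa\le\frac{c_1r}J\min\{\|h\|,\|h\|^2\}\qquad\text{for }\eta\le\|h\|\le2a.
$$
For $\|h\|\le1$ this follows from $r^{\kappa-1}\le(c_1/J)\eta^{2-\kappa}$. For $\|h\|\ge1$ it follows from $2ra\le(c_1/J)^q$.

By (6), any distribution of $x$ with mean $\bar\psi(v)$, $v\in V$, therefore satisfies the growth inequality at every point $r\Psi(v')$, with $w_*=r\Psi(v)$. As $L$ is linear and $\|\cdot\|^\kappa$ is convex, it has $\kappa$-growth on all of $\mathcal H$.

Given a private learner, write its output as a convex combination of the points $r\Psi(v')$ by a fixed rule. Let $A\in V$ be drawn according to the coefficients. By (6), for every such distribution,
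$$
\mathbb E[\text{excess risk}]\ge\frac{c_1r}{J}\cdot\frac{\mathbb E\|A-v\|^2}{\max\{1,2a\}}. \tag{7}
$$
When the learner is fed $x_i=\psi(z_i)$, the point $A$ is a private estimator, so Lemma 5 applies to it. It remains to pass from $\theta$ to a point of $V$.

*Case $s=n^{-1/2}$.* Let $\bar z$ be the sample mean projected onto $B(0,a)$. Its root mean squared error is at most $s$ under either prior. Under the continuous prior, Lemma 5 gives $\mathbb E\|A-\bar z\|^2\ge(a/19-s)^2$. Since $\|A-\bar z\|\le2a$, passing to the uniform prior on $V$ loses at most $8\zeta a^2$. For small $\zeta$ and large $C_0$, some $v\in V$ thus has $\mathbb E\|A-v\|^2\ge(a/40)^2$.

*Case $s>n^{-1/2}$.* Given $\theta$, pick $v\in V$ within distance $\eta$. Replace each example $\psi(z_i)$ independently, with probability $\eta$, by $\bar\psi(\theta)+(\bar\psi(v)-\bar\psi(\theta))/\eta$. This vector has norm at most 1, and the new mean is $\bar\psi(v)$. By $(\ast)$, the bound of Lemma 5 drops by at most $12c_0a^2$. Since $\|v-\theta\|\le\eta$, one of these distributions again has $\mathbb E\|A-v\|^2\ge(a/40)^2$.

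In both cases (7) gives excess risk at least
$$
cJ^{-q-1}s^{q-1}\min\{a,a^2\}\ \ge\ c'J^{-q-2}\min\big\{1,\ s^{q-1}\min\{u,u^2\}\big\}.
$$
Here $J=O(\log 2n)$ always, and $J=O(1)$ when $u\le1$. ∎

## 6 Conclusions

For growth exponents between one and two, the known private rates are optimal under pure privacy and polynomially suboptimal under approximate privacy. The improvement comes from reaching a prescribed radius before any noise is added. For linear predictors we obtained the minimax rate.

Two questions remain. Can $\sigma$ be replaced by $s$ for all convex losses? Can the selection of Lemma 3 be replaced by an efficient procedure?

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Proximal maps are nonexpansive. One replacement changes the $\mu$-strongly convex objective by a $(2/b)$-Lipschitz function, so it moves the minimizer by at most $2/(\mu b)=8\Delta^{2-\kappa}/b$.

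Let $\bar w$ minimize $\Phi(w)=L(w)+\frac\mu2\|w-y\|^2$ on $\mathcal H$. Growth and the optimality of $\bar w$ give
$$
\|\bar w-w_*\|^\kappa\le L(\bar w)-L(w_*)\le\mu\langle y-\bar w,\bar w-w_*\rangle\le\frac\mu4\|y-w_*\|^2\le\frac{\Delta^\kappa}{16}.
$$
Hence $\|\bar w-w_*\|\le\Delta/4$.

Write $w=\operatorname{step}_{\Delta,B}(y)$. The usual stability argument [25] gives $\mathbb E[L(w)-L_B(w)]\le2/(\mu b)$, and so $\mathbb E\Phi(w)-\Phi(\bar w)\le2/(\mu b)$. Strong convexity yields $\mathbb E\|w-\bar w\|\le2/(\mu\sqrt b)$. By McDiarmid's inequality, with probability at least $1-\delta/n$,
$$
\|w-\bar w\|\le\frac{2+\sqrt{2\Lambda}}{\mu\sqrt b}\le16\Delta^{2-\kappa}\sqrt{\Lambda/b}\le\frac\Delta4. \qquad∎
$$

*Proof of Lemma 2.* Let $i_0$ be the exceptional index. For $i,j\ne i_0$, the value $\chi(\|y_i-y_j\|)$ changes by at most $1/K$. So $|p_i-p_i'|\le8/K$ for $i\ne i_0$, and $|W-W'|\le9$.

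A point with positive weight is within $4\rho$ of more than $3K/4$ points of its own tuple. Any two such index sets share an index other than $i_0$. Thus all points of positive weight, from both tuples, are within $9\rho$ of each other, and hence of $f$. Now
$$
W'(f'-f)=\sum_i\big[p_i'(y_i'-f)-p_i(y_i-f)\big].
$$
The term $i_0$ has norm at most $18\rho$. Every other term has norm at most $\rho/K+9\rho\cdot8/K$. The total is at most $91\rho$, and $W'>K/2$. ∎

## Appendix B: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Assume the graph has an edge, and restrict $f$ to take values in the convex hull of the values of $\hat w$. By the minimax theorem it suffices, given distributions $\pi$ on vertices and $\omega$ on edges, to find $f$ with
$$
\mathbb E_\pi\|f-\hat w\|^2+T\,\mathbb E_\omega\|f(S)-f(S')\|^2\le3D^2 .
$$
Form a random pair as follows. With probability $1/2$ it is a randomly oriented edge drawn from $\omega$. Otherwise it is $(S,S)$ with $S\sim\pi$. This symmetric law defines a reversible kernel $P_0$ with stationary law $\nu\ge\pi/2$.

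The kernel $P=(I+P_0)/2$ has eigenvalues $\lambda_j\in[0,1]$. Let $a_j\in\mathbb R^d$ be the coefficients of $\hat w$ in an orthonormal eigenbasis of $L^2(\nu)$. The hypothesis says that $2\sum_j(1-\lambda_j^{2T})\|a_j\|^2\le D^2$.

Take $f=P^{2T}\hat w$ on the support of $\nu$, and $f=\hat w$ elsewhere. Then
$$
\mathbb E_\pi\|f-\hat w\|^2\le2\sum_j(1-\lambda_j^{2T})^2\|a_j\|^2\le D^2.
$$
Since $2T(1-\lambda)\lambda^{4T}\le1-\lambda^{2T}$ on $[0,1]$, we also have
$$
\tfrac14\,\mathbb E_\omega\|f(S)-f(S')\|^2=2\sum_j(1-\lambda_j)\lambda_j^{4T}\|a_j\|^2\le\frac{D^2}{2T}. \qquad∎
$$

*Proof of Lemma 4.* Generate each $Y_i$ by drawing two conditionally independent candidates and choosing between them with a fair sign $e_i$. Let $h_i'$ be the function belonging to the unused candidate. By Jensen's inequality, for $p\ge1$ the $L^p$ norm of our supremum is at most that of
$$
\sup_v\Big|\sum_i(h_i-h_i')(v)\Big|=\sup_v\Big|\sum_ie_iG_i(v)\Big|.
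$$
Here $G_i$ is a sum of four ridge functions that are known before $e_i$ is drawn. List their direction vectors in order as $x_1,\dots,x_{4t}$.

Fix $v$ and $\alpha=2^{-j}$, and start from $\tilde v=0$. At each index $l$, while $|\langle v-\tilde v,x_l\rangle|>\alpha$, add $\pm\alpha x_l$ to $\tilde v$, using the sign of this inner product. Each addition lowers $\|v-\tilde v\|^2$ by at least $\alpha^2$. So the additions are described by a list of at most $4^j$ index–sign pairs, and there are at most $(8t+1)^{4^j}$ such lists.

Let $G_i^j$ be $G_i(v)$ with each $\langle v,x_l\rangle$ replaced by $\langle\tilde v,x_l\rangle$, taken after the additions at $l$. Then $|G_i^j-G_i(v)|\le4\cdot2^{-j}$ and $G_i^0=0$. For any fixed list, $G_i^j$ is known before $e_i$.

For each fixed pair of lists at levels $j$ and $j-1$, truncate $G_i^j-G_i^{j-1}$ at $\pm12\cdot2^{-j}$. This has no effect on pairs that arise from a common $v$. Azuma's inequality and a union bound show that the maximum over pairs of $|\sum_ie_i(G_i^j-G_i^{j-1})|$ has $L^p$ norm at most
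$$
C2^{-j}\sqrt{t\,(4^j\log(8t+1)+p)}\le C\sqrt{t\,(\log(8t+1)+p)}.
$$
Sum over $1\le j\le\lceil\log_22t\rceil$. The remaining approximation error is at most 2. Markov's inequality with $p=\log(e/\beta)$ completes the proof. ∎

## Appendix C: Proofs of Lemmas 5 and 6

*Proof of Lemma 5.* Write $\alpha^2=\mathbb E\|A-\theta\|^2$. Let $\Gamma_i$ be the gradient in $\theta$ of the log-density of $z_i$, and let $\Gamma_0$ be that of the log-prior. The law of $U$ has Fisher information $\pi^2$. So given $\theta$, each $\Gamma_i$ with $i\ge1$ has mean zero and covariance $\pi^2kI$, while $\mathbb E\|\Gamma_0\|^2=\pi^2k^2/a^2$.

The joint density is continuously differentiable with compact support. Integrating by parts in $\theta$ gives
$$
k=\sum_{i=0}^n\mathbb E\langle A-\theta,\Gamma_i\rangle .
$$
The term $i=0$ is at most $\pi k\alpha/a$.

For $i\ge1$ let $X=\langle A-\theta,\Gamma_i\rangle$. Define $X'$ in the same way, but with $A$ run after replacing $z_i$ by an independent copy. Then $\mathbb EX'=0$ and $\mathbb E|X'|\le\pi\sqrt k\,\alpha$. Both $X$ and $X'$ have $L^2$ norm at most $2\pi ak$.

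By privacy, the absolute difference of their laws is dominated by $(e^\varepsilon-1)$ times the law of $X'$, plus a submeasure of each law of mass at most $\delta$. The Cauchy–Schwarz inequality gives
$$
\mathbb EX\le2\varepsilon\pi\sqrt k\,\alpha+4\pi ak\sqrt\delta .
$$
We have $n\varepsilon\le\sqrt k/a$. Also $a\le n^{(q-1)/2}$, so $8\pi na\sqrt\delta\le1$. Summing over $i$ yields $k\le3\pi k\alpha/a+k/2$, that is, $\alpha\ge a/(6\pi)$. ∎

*Proof of Lemma 6.* Let $p_\theta$ be the density of the sample and $\bar p=\mathbb E_\theta p_\theta$. The supremum of $p_\theta$ over the support of the prior factorizes over coordinates. In one coordinate it is at most $p_0+\int|\partial_\theta p_\theta|\,d\theta$, with the integral taken over an interval of length $2a/\sqrt k$. The Fisher information of that coordinate is $\pi^2nk$. Hence
$$
\int\sup_\theta p_\theta\le(1+2\pi a\sqrt n)^k\le(8a\sqrt n)^k .
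$$
Draw $M=\lceil(8a\sqrt n)^k/\zeta^2\rceil$ independent points from the prior. The expected total variation distance between their mixture and $\bar p$ is at most
$$
\frac12\int\sqrt{\frac{\mathbb E_\theta p_\theta^2}M}\le\frac12\int\sqrt{\frac{\bar p\,\sup_\theta p_\theta}M}\le\frac\zeta2 .
$$
The prior density is at most $(\sqrt k/a)^k$, and a ball of radius $\eta$ has volume at most $(5\eta/\sqrt k)^k$. So a given point has another within distance $\eta$ with probability at most $M(5\eta/a)^k\le2(40c_0)^k/\zeta^2\le\zeta$.

Delete all such points. This changes the mixture by at most the deleted fraction. The expected total error is at most $3\zeta/2$, so some outcome gives the required set $V$. ∎

## References

1. H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. NeurIPS, 2021.
2. J. Su, L. Hu, D. Wang. Faster rates of private stochastic convex optimization. ALT, 2022.
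3. R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. NeurIPS, 2019.
4. D. Xu, M. Ding, Z. Xiang, J. Xu, D. Wang. Beyond ordinary Lipschitz constraints: differentially private stochastic optimization with Tsybakov noise condition. TMLR, 2025.
5. M. Mahdavi, R. Jin. Passive learning with target risk. COLT, 2013.
6. A. Juditsky, Y. Nesterov. Deterministic and stochastic primal-dual subgradient algorithms for uniformly convex minimization. Stochastic Systems, 2014.
7. A. Ramdas, A. Singh. Optimal rates for first-order stochastic convex optimization under Tsybakov noise condition. arXiv:1207.3012.
8. Y. Xu, Q. Lin, T. Yang. Stochastic convex optimization: faster local growth implies faster global convergence. ICML, 2017.
9. V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
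10. H. Asi, K. Chadha, G. Cheng, J. Duchi. Private optimization in the interpolation regime: faster rates and hardness results. ICML, 2022.
11. M. Menart, E. Ullah, R. Arora, R. Bassily, C. Guzmán. Differentially private non-convex optimization under the KL condition with optimal rates. ALT, 2024.
12. K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
13. C. Dwork, J. Lei. Differential privacy and robust statistics. STOC, 2009.
14. E. Tsfadia, E. Cohen, H. Kaplan, Y. Mansour, U. Stemmer. FriendlyCore: practical differentially private aggregation. ICML, 2022.
15. H. Ashtiani, C. Liaw. Private and polynomial time algorithms for learning Gaussians and beyond. COLT, 2022.
16. S. Raskhodnikova, A. Smith. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912.
17. K. Ball. Markov chains, Riesz transforms and Lipschitz maps. GAFA, 1992.
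18. A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. Duke Math. J., 2006.
19. A. Rakhlin, K. Sridharan, A. Tewari. Sequential complexities and uniform martingale laws of large numbers. Probab. Theory Related Fields, 2015.
20. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.
21. M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC, 2016.
22. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.
23. A. Wyner. The common information of two dependent random variables. IEEE Trans. Inform. Theory, 1975.
24. B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR Ser. Mat., 1977.
25. S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
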